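# Classifying the Models Whose Interactions Can All Be Transformed Away

Claude

*Autonomous unpublished manuscript*

## Abstract

Every model on a hyperrectangle has a unique minimal dependency structure, which lists the interactions that no additive decomposition can avoid. This structure depends on the scale on which the output is explained, such as probability, log-loss or logit. We ask which models have the property that each interaction disappears on *some* scale. Generalized additive models have this property, but they are not the only ones. We give a complete answer for all smooth models whose partial derivatives are non-zero on a dense set, which includes every analytic model that uses all of its features. Up to a transformation of the output, there are exactly three families: products of powers of sums, weighted means with fixed values, and the cross-ratio, which occurs only for four features. The classification follows from a structure theorem that also covers models in which only some interactions can be removed. Finally, we compute the minimal dependency structure of a weighted mean of $d$ features on every scale. All of its interactions are removable, yet every scale leaves an interaction of order at least $d-1$, and there are $\binom d2$ incomparable minimal structures.

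## 1 Introduction

Interaction attribution methods are used to find out which features of a model act together. Gevaert and Saeys (2024) give this question an answer that does not depend on the method. They prove that every function has a unique *minimal dependency structure* (MDS), and interpret its members as the interactions that are fundamentally present in the function.

However, one choice is made before any decomposition is computed: the scale of the output. Consider the classifier
$$p(\mathbf x)=\frac{x_1+x_2}{x_1+x_3},\qquad x_1>0,\quad 0<x_2<1<x_3 .$$
We could explain its log-likelihood for either label, or its logit:
$$
\begin{aligned}
\log p&=\log(x_1+x_2)-\log(x_1+x_3),\\
\log(1-p)&=\log(x_3-x_2)-\log(x_1+x_3),\\
\operatorname{logit}p&=\log(x_1+x_2)-\log(x_3-x_2).
\end{aligned}
$$
The first function has no interaction between $X_2$ and $X_3$. The second has none between $X_1$ and $X_2$, and the third has none between $X_1$ and $X_3$. Each interaction can therefore be dismissed as an artefact of the scale. Nevertheless, we will see that no scale removes even two of these pairs.

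We call an interaction *removable* if it is absent on some scale, and *essential* otherwise. In this work, we answer the following question: **which models have no essential interactions?** The link function may be chosen freely and separately for each pair of features, so one might expect a large class. In fact, Table 1 contains all such models.

| Family | Model, on a suitable scale $u$ | Link that removes $\{i,j\}$ |
|---|---|---|
| Product of sums | $\prod_k\big(\sum_{i\in B_k}w_i(x_i)\big)^{\alpha_k}$ | $\log u$ between blocks, $u^{1/\alpha_k}$ within block $B_k$ |
| Weighted mean | $\sum_i c_iw_i(x_i)\big/\sum_i w_i(x_i)$ | $\log\lvert\frac{u-c_i}{u-c_j}\rvert$, or $\frac1{u-c_i}$ if $c_i=c_j$ |
| Cross-ratio ($d=4$) | $\frac{(w_1-w_3)(w_2-w_4)}{(w_1-w_4)(w_2-w_3)}$ with $w_i=w_i(x_i)$ | $\log\lvert u\rvert$, $\log\lvert 1-u\rvert$ or $\log\lvert\frac{u}{1-u}\rvert$ |

*Table 1: The models without essential interactions (Theorem 10).*

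First, we show that a removable pair determines its scale, so that the removable pairs form a graph with a scale on each edge. Next, we show that two adjacent edges with different scales always close into a triangle, and that the scales meeting at one feature are strongly constrained. Finally, we propagate these constraints through the graph and recover the model from its scales.

Three consequences follow. Uniqueness of the MDS does not survive the choice of scale: a single model can have $\binom d2$ competing minimal structures. Removability of every interaction does not imply that any scale makes the model low-order. On the other hand, a conflict between the scales of overlapping pairs is informative, as it can only arise among power transformations or among generalized logits.

Sections 2 and 3 cover earlier work and notation. Section 4 defines removable interactions and relates them to attribution methods. Section 5 derives the local constraints, and Section 6 contains the main theorems. Section 7 discusses limitations and open problems. All proofs are collected in Appendix A.

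## 2 Related Work

Minimal additive decompositions were studied by Kuo et al. (2010). The MDS of Gevaert and Saeys (2024) generalizes the ANOVA structure of Hooker (2004). These works keep the output scale fixed. More recently, Langbein et al. (2026) show that passing from the log-hazard to the hazard or survival function introduces interactions into the decomposition of a survival model. They compare three given scales, whereas we consider all scales at once. Kuskova et al. (2026) study a different ambiguity in the order of an interaction, caused by correlated inputs.

Removable interactions are a classical subject in statistics (Tukey, 1949; Box and Cox, 1964; Loftus, 1978), reviewed by Berrington de González and Cox (2007). For two factors, Scheffé (1959) gives the criterion that $f_{12}/(f_1f_2)$ is a function of $f$. This is our Equation (2). Conjoint measurement characterizes additivity on one common scale (Debreu, 1960; Luce and Tukey, 1964). It also provides tests for prescribed composition rules such as $(x_1+x_2)x_3$ (Krantz and Tversky, 1971). We do not prescribe a composition rule, and we allow a different scale for every pair.

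Two ingredients of our proof have close precedents. Two overlapping removable pairs lead to a functional equation of the type solved by Lundberg (1977), and we do not claim the resulting relation between two links (Proposition 7(a)) as new. Proposition 8 uses the idea behind Lie's (1880) classification of finite-dimensional Lie algebras of vector fields on a line. We prove both statements directly. To our knowledge, the results of Section 6 are new.

## 3 Notation

Let $d\ge2$ and $[d]=\{1,\dots,d\}$, and write $\overline S=[d]\setminus S$. The domain $\mathcal X\subseteq\mathbb R^d$ is a product of open intervals. The point $(\mathbf z_T,\mathbf x_{\overline T})$ takes its coordinates in $T$ from $\mathbf z$ and the others from $\mathbf x$. *Smooth* means $C^\infty$. For a function $f$ of several variables, $f_i$ and $f_{ij}$ denote partial derivatives, and $\partial_S=\prod_{i\in S}\partial_i$.

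A *dependency structure* of $f$ is an antichain $\mathcal S$ of subsets of $[d]$ such that $f$ is a sum of functions of $\mathbf x_S$, $S\in\mathcal S$. We write $\mathcal S\le\mathcal U$ if every member of $\mathcal S$ is contained in a member of $\mathcal U$. Gevaert and Saeys (2024, Section 6) prove that every $f$ has exactly one minimal dependency structure $\operatorname{MDS}(f)$. As there are finitely many antichains, it lies below every dependency structure of $f$.

Finally, $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ is the projective line, and
$$\operatorname{cr}(a_1,a_2,a_3,a_4)=\frac{(a_1-a_3)(a_2-a_4)}{(a_1-a_4)(a_2-a_3)}$$
is the cross-ratio. It is a continuous $\hat{\mathbb R}$-valued function on the quadruples with at least three distinct entries, and it lies in $\{0,1,\infty\}$ exactly when two entries coincide. If three distinct entries are fixed, it is a Möbius function of the fourth.

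## 4 Removable Interactions

In this section, we describe the interactions of a model on a fixed scale, and then allow the scale to vary.

### 4.1 Present and Absent Interactions

We call $S$ **present** in $f$ if it is contained in a member of $\operatorname{MDS}(f)$, and **absent** otherwise. The following reformulation is standard.

**Lemma 1.** *For smooth $f$ and non-empty $S$, the following are equivalent:*

*(a) $S$ is absent from $f$.*

*(b) $\partial_Sf=0$.*

*(c) $D_Sf(\mathbf x,\mathbf z):=\sum_{T\subseteq S}(-1)^{|T|}f(\mathbf z_T,\mathbf x_{\overline T})=0$ for all $\mathbf x,\mathbf z\in\mathcal X$.*

*In particular, if the features are partitioned into blocks and $f_{ij}=0$ for all $i,j$ in different blocks, then $f$ is a sum of smooth functions of one block each.*

Absence is exactly what the usual interaction indices detect. An additive decomposition writes $f=\sum_Tg_T(f)$, where $g_T(f)$ depends only on $\mathbf x_T$. If the decomposition is minimal, as the anchored and marginal decompositions are, then $g_T(f)=0$ for every absent $T$ (Gevaert and Saeys, 2024, Section 6.3). The Shapley and Banzhaf interaction indices (Grabisch and Roubens, 1999) of the model output have the form
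$$m(f,S)=\sum_{T\supseteq S}\bar\beta^S_T\,g_T(f)\tag{1}$$
with positive coefficients (Gevaert and Saeys, 2024, Section 7.3).

**Proposition 2.** *Assume $m$ has the form (1), with a minimal decomposition and non-zero coefficients. For smooth $f$ and non-empty $S$, the function $m(f,S)$ is identically zero if and only if $S$ is absent from $f$.*

A related statement for single features is proved by Bhattacharjee et al. (2025). Because of Proposition 2, our results also describe when interaction attributions can be made to vanish by changing the output scale.

### 4.2 Output Scales

**Definition 3 (Regular model).** A smooth function $f:\mathcal X\to\mathbb R$ is **regular** if the set $\Omega$ on which all of $f_1,\dots,f_d$ are non-zero is dense in $\mathcal X$.

Regularity does not require monotonicity. Every analytic function that depends on all of its variables is regular. This covers polynomials, Gaussian kernel machines and networks with analytic activations. The range $J=f(\mathcal X)$ of a regular model is a non-degenerate interval in which $f(\Omega)$ is dense.

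**Definition 4 (Removable interaction).** A **link** is a smooth function $\psi:J\to\mathbb R$ whose derivative has no zeros. Two links define the same **scale** if one is an affine function of the other. A link **removes** a set $S$ with $|S|\ge2$ if $S$ is absent from $\psi\circ f$. The set $S$ is **removable** if such a link exists, and **essential** otherwise.

We represent a scale by its **generator** $\xi=1/\psi'$. This function has no zeros on $J$ and is determined up to a constant factor. By Lemma 1 and the chain rule, $\psi$ removes $\{i,j\}$ if and only if
$$f_{ij}=\frac{\xi'(f)}{\xi(f)}\,f_if_j.\tag{2}$$

**Proposition 5.** *Assume $f$ is regular and $\psi$ removes $\{i,j\}$. Then no other scale removes $\{i,j\}$. Moreover, $\operatorname{MDS}(\psi\circ f)$ is a minimal element of $\{\operatorname{MDS}(\chi\circ f)\mid\chi\text{ a link}\}$.*

This proves the claim made in the introduction: the three pairs of the classifier $p$ are removed by three different scales, so no scale removes two of them.

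**Definition 6 (Removability graph).** The **removability graph** of a regular model has vertex set $[d]$, and its edges are the removable pairs. The scale of an edge $ij$ is denoted by $\sigma_{ij}$. A feature **meets** the scales of the edges that contain it.

Every superset of a removable set is removable. A model therefore has no essential interactions, of any order, if and only if its removability graph is complete.

## 5 Competing Scales

We now study how the scales of adjacent edges constrain each other. Throughout this section, $f$ is regular.

### 5.1 Output Coordinates

We may replace $f$ by $F=\chi\circ f$ for any link $\chi$. We call this a change of **output coordinate**. It leaves the removability graph unchanged and replaces each generator $\xi$ by $(\chi'\xi)\circ\chi^{-1}$. By the chain rule, the bracket
$$[\xi,\eta]=\xi\eta'-\xi'\eta$$
transforms in the same way, and hence so does $\xi\eta/[\xi,\eta]$. Linear relations between these functions can therefore be checked in any coordinate.

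Fix an output coordinate $u$ with range $I$. For $p\in\hat{\mathbb R}\setminus I$, let $\ell_p(u)=u-p$ if $p$ is finite, and let $\ell_\infty=1$. We write $\langle p,q\rangle$ for the scale with generator $\ell_p\ell_q$. This notation always assumes $p,q\notin I$, and different unordered pairs give different scales. For example, the identity, logarithmic and logit scales are $\langle\infty,\infty\rangle$, $\langle0,\infty\rangle$ and $\langle0,1\rangle$.

If $p\ne q$, a link for $\langle p,q\rangle$ is $\log|M|$, where $M$ is any Möbius map with zero $p$ and pole $q$. A link for $\langle p,p\rangle$ is any Möbius map with pole $p$. Consequently, if $\mu$ is a Möbius map with its pole outside $I$, then $\langle p,q\rangle$ becomes $\langle\mu(p),\mu(q)\rangle$ in the coordinate $\mu(u)$.

### 5.2 Scales That Meet at a Feature

**Proposition 7 (Triangle rule).** *Assume $ij$ and $ik$ are edges with different scales, with generators $\xi$ and $\eta$.*

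*(a) The bracket $[\xi,\eta]$ has no zeros and lies in $\operatorname{span}(\xi,\eta)$.*

*(b) The pair $jk$ is also an edge, with generator $\xi\eta/[\xi,\eta]$.*

*(c) In some output coordinate, $\sigma_{ij}=\langle\infty,q\rangle$ and $\sigma_{ik}=\langle\infty,r\rangle$ with $q\neq r$.*

*(d) In any output coordinate, if $\sigma_{ij}=\langle p,q\rangle$ and $\sigma_{ik}=\langle p,r\rangle$, then $\sigma_{jk}=\langle q,r\rangle$.*

Part (a) already excludes familiar combinations. No regular classifier lacks the interaction $\{1,2\}$ on the probability scale and the interaction $\{1,3\}$ on the logit scale. Indeed, $[1,u(1-u)]=1-2u$ is not a linear combination of $1$ and $u(1-u)$.

Two different scales at a feature also restrict all other scales at that feature.

**Proposition 8.** *Assume a feature meets $\langle p,q\rangle$ and $\langle p,r\rangle$, with $q\ne r$. Let $\sigma$ be any scale that it meets. Then either $\sigma=\langle p,s\rangle$ for some $s$, or $p,q,r$ are distinct and $\sigma=\langle q,r\rangle$.*

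Intuitively, the scales at one feature are pairs of points, any two of which intersect. Such pairs form either a star or a triangle. Stars will lead to products of sums and weighted means, and the triangle will lead to the cross-ratio.

## 6 A Classification of Models

In this section, we turn the local constraints into formulas for the model. We begin with arbitrary removability graphs and then specialize to complete ones.

### 6.1 Structure Theorem

**Theorem 9 (Structure Theorem).** *Assume $f$ is regular, and let $Q$ be a connected component of its removability graph with at least one edge. Then there is an output coordinate $F=\chi\circ f$ in which one of the following holds.*

**(P)** *$F>0$, and every edge in $Q$ is removed by $\log u$ or by a power $u^\lambda$ with $\lambda\neq0$. Every feature in $Q$ meets the logarithmic scale and at most one other scale.*

**(M)** *There is a partition of $Q$ into $n\ge3$ blocks $B_k$, and there are distinct real numbers $\gamma_1,\dots,\gamma_n$ outside the range of $F$, such that for every fixed $\mathbf x_{\overline Q}$,*
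$$F=\frac{\sum_k\gamma_k\,w_k(\mathbf x_{B_k})}{\sum_kw_k(\mathbf x_{B_k})}$$
*with smooth $w_k$ and a positive denominator. Every pair between different blocks $B_k$ and $B_l$ is an edge with scale $\langle\gamma_k,\gamma_l\rangle$. Any edge within $B_k$ has scale $\langle\gamma_k,\gamma_k\rangle$.*

**(X)** *There is a partition of $Q$ into four blocks such that for every fixed $\mathbf x_{\overline Q}$,*
$$F=\operatorname{cr}\big(w_1(\mathbf x_{B_1}),\dots,w_4(\mathbf x_{B_4})\big),$$
*where the $w_k$ are smooth maps into $\hat{\mathbb R}$ with pairwise disjoint images. The edges in $Q$ are exactly the pairs between different blocks.*

The functions $w_k$ may depend on $\mathbf x_{\overline Q}$, but the coordinate, the blocks and the constants do not. A component on which a single scale removes all edges falls under case (P).

### 6.2 Models Without Essential Interactions

We can now answer the question from the introduction.

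**Theorem 10 (Classification Theorem).** *A regular model $f$ has no essential interactions if and only if, for some link $\chi$ and smooth functions $w_i$, the function $F=\chi\circ f$ has one of the following forms.*

1. ***Product of sums.*** *For a partition $B_1,\dots,B_n$ of $[d]$ and non-zero constants $\alpha_k$,*
$$F(\mathbf x)=\prod_{k=1}^n\Big(\sum_{i\in B_k}w_i(x_i)\Big)^{\alpha_k},$$
*where every sum is positive on $\mathcal X$.*

2. ***Weighted mean.*** *For constants $c_1,\dots,c_d$ outside the range of $F$, at least three of which are distinct,*
$$F(\mathbf x)=\frac{\sum_ic_i\,w_i(x_i)}{\sum_iw_i(x_i)},$$
*where the denominator is positive on $\mathcal X$. Individual weights may be negative.*

3. ***Cross-ratio.*** *$d=4$ and $F(\mathbf x)=\operatorname{cr}(w_1(x_1),\dots,w_4(x_4))$, where the $w_i$ take values in $\hat{\mathbb R}$ and have pairwise disjoint images.*

*No regular model belongs to two of these families.*

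Generalized additive models are the products of sums in which all blocks are singletons. The following corollary shows that every other model in the list needs a link whose image is bounded on at least one side.

**Corollary 11.** *Assume $f$ is regular and every pair is removed by a link that maps $J$ onto $\mathbb R$. Then $f$ is additive on a single scale.*

### 6.3 Example: Weighted Means

The classifier from the introduction belongs to the second family:
$$\frac p{1+p}=\frac{\tfrac12\cdot2x_1+1\cdot x_2+0\cdot x_3}{2x_1+x_2+x_3}.$$
So does a softmax attention unit $\sum_ic_ie^{x_i}/\sum_ie^{x_i}$ with fixed, distinct values $c_i$ and $d\ge3$, on any hyperrectangle where its output avoids these values. This restriction matters, because the effect of $X_i$ changes sign where the output crosses $c_i$. For such models, we can determine the MDS on every scale.

**Theorem 12.** *Let $d\ge3$ and $f=\sum_ic_iw_i(x_i)/\sum_iw_i(x_i)$, with smooth $w_i$ and a positive denominator. Assume that the $c_i$ are distinct and lie outside the range of $f$, and that the derivatives $w_i'$ have no zeros. If a link has the form*
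$$\psi(t)=\lambda_0+\sum_{i=1}^d\lambda_i\log|t-c_i|,\qquad\sum_{i=1}^d\lambda_i=0,\tag{3}$$
*then*
$$\operatorname{MDS}(\psi\circ f)=\{[d]\setminus\{i\}\mid i\in[d],\ \lambda_i\ne0\}.$$
*For every other link, $\operatorname{MDS}(\psi\circ f)=\{[d]\}$. In particular, these structures have exactly $\binom d2$ minimal elements, and every scale leaves an interaction of order at least $d-1$.*

This example is extremal in two ways. By Proposition 5, no regular model has more than $\binom d2$ scales that remove a pair. Furthermore, any model with a removable pair has order at most $d-1$ on the corresponding scale. By Proposition 2, a practitioner can make the Shapley interaction index of any chosen pair in this model vanish everywhere, but can never do so for two pairs at once.

## 7 Conclusions & Future Work

We have determined all regular models in which every interaction is an artefact of some output scale. They are the products of sums, the weighted means and the cross-ratio. More generally, we have described the scales that can occur on any connected set of removable pairs. Our results concern exact removal in smooth models. They do not cover tree ensembles or ReLU networks, and they do not bound the magnitude of the interactions that remain.

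Two further questions are open. The first concerns different components of the removability graph, which are less rigid than adjacent edges. For $x_1,x_2,x_3<0$, consider
$$f=\arctan e^{x_1+x_3+x_4}+\arctan e^{x_2+x_3-x_4},\qquad\tan f=-\frac{\cosh\big(\frac{x_1-x_2}2+x_4\big)}{\sinh\big(\frac{x_1+x_2}2+x_3\big)}.$$
The identity removes $\{1,2\}$ and $\log\tan$ removes $\{3,4\}$, although these two scales do not satisfy the relation in Proposition 7(a). It would be interesting to list all pairs of scales that can occur in this way.

The second question is to classify the models in which every set of $k\ge3$ features is removable while some pairs are essential. Theorem 12 shows that such a set need not determine its scale, so a different argument will be required.

## Appendix A. Proofs of theorems and propositions

### Proof of Lemma 1

The operator $D_S$ annihilates every function that is independent of some variable in $S$. Hence (a) implies (c). Conversely, fixing $\mathbf z$ in (c) writes $f$ as a sum of such functions. Then $\{[d]\setminus\{i\}\mid i\in S\}$ is a dependency structure, and $\operatorname{MDS}(f)$ lies below it, which gives (a).

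Applying $\partial_S$ to (c) with respect to $\mathbf x$ gives (b). Integrating (b) from $z_i$ to $x_i$ for each $i\in S$ gives (c).

In the last statement, every member of $\operatorname{MDS}(f)$ lies within one block, so $f$ is a sum of functions of one block each. The summand for a block $B$ differs from $f(\mathbf x_B,\mathbf z_{\overline B})$ by a constant, and is therefore smooth. ∎

### Proof of Proposition 2

If $S$ is absent, then so is every $T\supseteq S$, and all terms of (1) vanish.

If $S$ is present, choose $U\in\operatorname{MDS}(f)$ with $S\subseteq U$. We have $D_Ug_T(f)=0$ unless $T\supseteq U$, and $g_T(f)=0$ for $T\supsetneq U$. Therefore
$$D_U\,m(f,S)=\bar\beta^S_U\,D_Ug_U(f)=\bar\beta^S_U\,D_Uf.$$
This function is not identically zero, by Lemma 1. ∎

### Proof of Proposition 5

Equation (2) determines $\xi'/\xi$ on $f(\Omega)$, and by continuity on $J$. This determines $\xi$ up to a constant factor.

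If $\operatorname{MDS}(\chi\circ f)\le\operatorname{MDS}(\psi\circ f)$, then $\chi$ also removes $\{i,j\}$. It is then an affine function of $\psi$, and the two structures are equal. ∎

### Proof of Proposition 7

Choose the output coordinate in which $\xi=1$, and continue to write $f$ for the model and $J$ for its range. Let $b=\eta'/\eta$. This function is not identically zero, as the scales differ. Equation (2) reads
$$f_{ij}=0,\qquad f_{ik}=b(f)f_if_k.$$
Differentiate the second equation with respect to $x_j$ and use $f_{ijk}=0$. We may cancel $f_i$ on $\Omega$, and by continuity we obtain, on all of $\mathcal X$,
$$b(f)f_{jk}=-b'(f)f_jf_k.\tag{4}$$
Differentiating (4) with respect to $x_i$ gives
$$b'(f)f_if_{jk}=-\big(b''(f)+b(f)b'(f)\big)f_if_jf_k.$$
Multiply by $b(f)$, substitute (4), and cancel $f_if_jf_k$. This shows that
$$bb''-(b')^2+b^2b'=0$$
on $f(\Omega)$, and hence on $J$. Where $b\neq0$, this equation states that $b'/b+b=\eta''/\eta'$ has derivative zero.

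Let $J_0$ be a connected component of $\{t\in J\mid\eta'(t)\ne0\}$. On $J_0$ we have
$$\eta'(t)=Ce^{\lambda t},\qquad C\ne0.\tag{5}$$
By continuity, $\eta'$ is also non-zero at every endpoint of $J_0$ that lies in $J$. Thus $J_0$ is open and closed in $J$, and $J_0=J$.

(a) We have $[\xi,\eta]=\eta'$, which has no zeros. Integrating $\eta''=\lambda\eta'$ gives $\eta'\in\operatorname{span}(1,\eta)$.

(b) Since $b$ has no zeros, Equation (4) is Equation (2) for the pair $jk$ and the generator $1/b=\xi\eta/[\xi,\eta]$.

(c) Change the coordinate by a link with derivative $1/[\xi,\eta]$. In the new coordinate, $[\xi,\eta]=1$. By (a), the constant $1$ lies in $\operatorname{span}(\xi,\eta)$. The bracket of any two elements of this span is a constant multiple of $[\xi,\eta]$. Hence $\xi'=[1,\xi]$ and $\eta'=[1,\eta]$ are constant. The generators are therefore non-proportional affine functions without zeros in the range, as claimed.

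(d) We have $[\ell_p\ell_q,\ell_p\ell_r]=\ell_p^2[\ell_q,\ell_r]$, and $[\ell_q,\ell_r]$ is a non-zero constant because $q\ne r$. By (b), $\ell_q\ell_r$ is a generator of $\sigma_{jk}$. ∎

### Proof of Proposition 8

After a Möbius change of coordinate, we may assume $p=\infty$. The two given generators are then $\ell_q$ and $\ell_r$, and they span the affine functions. Let $\theta$ be a generator of $\sigma$. If $\theta$ is affine, then $\sigma=\langle\infty,s\rangle$ for some $s$.

Assume $\theta$ is not affine. Proposition 7(a) gives
$$[\ell_q,\theta]\in\operatorname{span}(\ell_q,\theta),\qquad[\ell_r,\theta]\in\operatorname{span}(\ell_r,\theta).\tag{6}$$
Taking linear combinations, there are constants $\alpha,\beta$ such that, modulo affine functions,
$$\theta'=[1,\theta]\equiv\alpha\theta,\qquad u\theta'-\theta=[u,\theta]\equiv\beta\theta.$$
Differentiate twice and write $y=\theta''$. This gives $y'=\alpha y$ and $y+uy'=\beta y$. As $y$ is not identically zero, the first equation shows that it has no zeros. The second then gives $1+\alpha u=\beta$ on an interval, so $\alpha=0$. Thus $\theta$ is a polynomial of degree exactly two.

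Now $[1,\theta]=\theta'$ has degree one and does not lie in $\operatorname{span}(1,\theta)$. By (6), $q$ and $r$ are finite. The first relation in (6) is then a polynomial identity
$$(u-q)\theta'-\theta=\kappa\theta+\delta(u-q).$$
Comparing leading coefficients gives $\kappa=1$, and substituting $u=q$ gives $\theta(q)=0$. In the same way $\theta(r)=0$. Hence $\sigma=\langle q,r\rangle$. ∎

### Proof of Theorem 9

Call a triangle of edges *rainbow* if its three scales are different. Call a feature *exceptional* if, in some coordinate, it meets $\langle p,q\rangle$, $\langle p,r\rangle$ and $\langle q,r\rangle$ for distinct $p,q,r$.

**Step 1: Without a rainbow triangle, (P) holds.** If all edges in $Q$ share a link $\psi$, take $F=e^{\psi\circ f}$. Otherwise, since $Q$ is connected, some feature meets two scales.

For scales $\rho,\rho'$ with generators $\xi,\eta$, write $\rho\to\rho'$ if $[\xi,\eta]$ is a non-zero constant multiple of $\eta$. We cannot have both $\rho\to\rho'$ and $\rho'\to\rho$, since this would make $\xi$ and $\eta$ proportional.

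Assume a feature meets two scales. By Proposition 7(c), we can write them as $\langle\infty,q\rangle$ and $\langle\infty,r\rangle$. If $q$ and $r$ were both finite, Proposition 7(d) would give a rainbow triangle. We may therefore take $r=\infty$, in which case $[\ell_q,\ell_r]=-\ell_r$. By Proposition 8, a third scale at this feature would be $\langle\infty,s\rangle$ with $s\notin\{q,\infty\}$, which again gives a rainbow triangle. Together with Proposition 7(b), this proves:

- (i) Each feature in $Q$ meets at most two scales. If it meets two, they are related by $\to$.
- (ii) If $\sigma_{ij}\to\sigma_{ik}$, then $jk$ is an edge and $\sigma_{jk}=\sigma_{ij}$.

Choose a feature that meets two scales, and let $\Lambda$ be the one from which the arrow starts. Let $W$ be the set of features in $Q$ that meet $\Lambda$ and whose other scale $\rho$, if there is one, satisfies $\Lambda\to\rho$. This set is non-empty. Let $i\in W$ and let $ij$ be an edge.

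If $\sigma_{ij}\ne\Lambda$, choose an edge $ik$ with scale $\Lambda$. By (ii), $\sigma_{jk}=\Lambda$, and by (i), $j\in W$.

If $\sigma_{ij}=\Lambda$ and $j\notin W$, then by (i) there is an edge $jk$ with $\sigma_{jk}\to\Lambda$. By (ii), $\sigma_{ik}=\sigma_{jk}$, which contradicts $i\in W$.

Hence $W=Q$. Take $F=e^{\psi\circ f}$ for a link $\psi$ of $\Lambda$, so that $\Lambda$ has generator $u$. Any other generator $\eta$ on $Q$ satisfies $u\eta'-\eta=-\lambda\eta$ for some $\lambda\ne0$. Thus $\eta$ is proportional to $u^{1-\lambda}$, and its link is $u^\lambda$. This proves (P).

**Step 2: Labelling the features.** From now on, $Q$ contains a rainbow triangle. We define a set of labels, and a scale $\tau(a,b)=\tau(b,a)$ for pairs of labels, in one of two ways.

*Case M: no feature in $Q$ is exceptional.* By Proposition 7, in some coordinate with range $I$, the rainbow triangle has scales $\langle p,q\rangle$, $\langle p,r\rangle$ and $\langle q,r\rangle$ with $p,q,r$ distinct. The labels are the points of $\hat{\mathbb R}\setminus I$, and $\tau(a,b)=\langle a,b\rangle$.

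*Case X: some feature in $Q$ is exceptional.* By a Möbius change of coordinate, we take its three points to be $0,1,\infty$. The labels are $1,2,3,4$, and $\tau$ is defined on pairs of distinct labels by
$$\tau(1,2)=\tau(3,4)=\langle0,\infty\rangle,\quad\tau(1,3)=\tau(2,4)=\langle1,\infty\rangle,\quad\tau(1,4)=\tau(2,3)=\langle0,1\rangle.$$

In both cases $\tau(a,\cdot)$ is injective, and Proposition 7(d) gives the following rule for $b\ne c$:
$$\sigma_{ij}=\tau(a,b),\ \ \sigma_{ik}=\tau(a,c)\quad\Longrightarrow\quad jk\text{ is an edge and }\sigma_{jk}=\tau(b,c).\tag{7}$$

Call a labelling $(c_i)_{i\in W}$ of a set $W\subseteq Q$ *good* if any two features with different labels form an edge with scale $\tau(c_i,c_j)$. In Case M, we start with the rainbow triangle, labelled $p,q,r$. In Case X, we start with the exceptional feature, labelled $1$, and three of its neighbours, labelled $2,3,4$ according to the scales of their edges. This labelling is good by (7).

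Consider any good labelling that extends the initial one. We claim that
$$\text{every edge at a feature }i\in W\text{ has scale }\tau(c_i,s)\text{ for some label }s.\tag{8}$$
In Case M, the feature $i$ meets $\langle c_i,a\rangle$ and $\langle c_i,b\rangle$ with $c_i,a,b$ distinct. As $i$ is not exceptional, (8) follows from Proposition 8. In Case X, the feature $i$ meets all three scales $\tau(c_i,\cdot)$. Apply Proposition 8 with $p=0$, $p=1$ and $p=\infty$. A fourth scale would be a pair containing all three of these points, which is impossible.

If $W\ne Q$, choose an edge $ij$ with $i\in W$ and $j\notin W$. By (8), $\sigma_{ij}=\tau(c_i,s)$ for some $s$, and we set $c_j=s$. To check that the labelling remains good, take $k\in W$ with $c_k\ne s$.

- If $c_k\ne c_i$, then rule (7) at $i$ gives $\sigma_{jk}=\tau(s,c_k)$.
- If $c_k=c_i$, choose $l\in W$ with $c_l\notin\{c_i,s\}$. This is possible because at least three labels are in use. The previous case gives $\sigma_{lj}=\tau(c_l,s)$. Rule (7) at $l$ then gives $\sigma_{jk}=\tau(s,c_k)$.

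By induction, all of $Q$ has a good labelling. We define the blocks as the sets of features with equal labels.

Finally, let $ij$ be an edge within a block, and write $\sigma_{ij}=\tau(c_i,s)$. Suppose $s\ne c_i$, and choose $k$ with $c_k\notin\{c_i,s\}$. Rule (7) gives $\sigma_{jk}=\tau(s,c_k)$, whereas goodness gives $\sigma_{jk}=\tau(c_i,c_k)$. This contradicts injectivity. Hence such an edge has scale $\langle c_i,c_i\rangle$ in Case M, and does not exist in Case X.

**Step 3: The formula in Case M.** The set $\hat{\mathbb R}\setminus I$ is connected and contains three points, so it is infinite. We send one of its points that is not used as a label to $\infty$ by a Möbius map. All labels are then finite. Denote the model in this coordinate by $F$, and the label of block $B_k$ by $\gamma_k$.

Fix $\mathbf x_{\overline Q}$, and define $\omega^i=F_i/(c_i-F)$ for $i\in Q$. For distinct $i,j\in Q$,
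$$\partial_j\omega^i=\frac{F_{ij}}{c_i-F}+\frac{F_iF_j}{(c_i-F)^2}.\tag{9}$$
If $ij$ is an edge, Equation (2) gives
$$F_{ij}=\Big(\frac1{F-c_i}+\frac1{F-c_j}\Big)F_iF_j,$$
and (9) reduces to $\partial_j\omega^i=-\omega^i\omega^j$. If $ij$ is not an edge, then $c_i=c_j$, and (9) is again symmetric in $i$ and $j$.

The form $\sum_{i\in Q}\omega^i\,dx_i$ is therefore closed. On a hyperrectangle, it equals $d\log Z$ for some smooth $Z>0$. For every edge $ij$,
$$Z_{ij}=Z\,(\omega^i\omega^j+\partial_j\omega^i)=0.\tag{10}$$
By Lemma 1, $Z=\sum_kw_k(\mathbf x_{B_k})$. Furthermore, $F_iZ=(c_i-F)Z_i$, so that
$$\partial_i(FZ)=c_iZ_i.$$
Hence $FZ-\sum_k\gamma_kw_k$ is a constant $C$. Add $C/(\gamma_1-\gamma_2)$ to $w_1$ and subtract it from $w_2$. This leaves $Z$ unchanged and makes the constant zero, which proves (M).

**Step 4: The formula in Case X.** Let $F$ be the model in the coordinate of Step 2. Its range lies in one connected component $K$ of $\mathbb R\setminus\{0,1\}$. Let $\psi_{kl}$ be the link of $\tau(k,l)$ among $\log|u|$, $\log|1-u|$ and $\log|u/(1-u)|$. Each of these functions is injective on $K$.

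Fix $\mathbf x_{\overline Q}$. Write $\mathbf y=(y_1,\dots,y_4)$ with $y_k=\mathbf x_{B_k}$, and fix a base point $\mathbf z=(z_1,\dots,z_4)$. A superscript on $\mathbf y$ indicates the blocks that are reset to their values in $\mathbf z$. Applying Lemma 1 to blocks $k$ and $l$, with the other blocks fixed, gives
$$\psi_{kl}(F(\mathbf y))=\psi_{kl}(F(\mathbf y^k))+\psi_{kl}(F(\mathbf y^l))-\psi_{kl}(F(\mathbf y^{kl})).\tag{11}$$

Every function $G=\operatorname{cr}(w_1(y_1),\dots,w_4(y_4))$ whose four arguments are always distinct also satisfies (11). Indeed,
$$G=\frac{(w_1-w_3)(w_2-w_4)}{(w_1-w_4)(w_2-w_3)},\qquad1-G=\frac{(w_1-w_2)(w_4-w_3)}{(w_1-w_4)(w_2-w_3)},\tag{12}$$
so $\psi_{kl}(G)$ is a sum of terms none of which involves both $y_k$ and $y_l$. To include infinite values, write $w_k=\tan\vartheta_k$ and replace each difference $w_k-w_l$ by $\sin(\vartheta_k-\vartheta_l)$.

Choose distinct $a_1,\dots,a_4\in\hat{\mathbb R}$ with cross-ratio $F(\mathbf z)$. Define $w_1$ by
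$$\operatorname{cr}(w_1(y_1),a_2,a_3,a_4)=F(y_1,z_2,z_3,z_4),$$
and define $w_2,w_3,w_4$ in the same way. These maps are smooth, and $w_k(z_k)=a_k$. Since $F$ avoids $0,1,\infty$, the map $w_k$ avoids $a_l$ for $l\ne k$. Let $G$ be their cross-ratio.

*Claim.* Let $R\ni\mathbf z$ be a product of four connected sets on which $w_1,\dots,w_4$ are always distinct. Then $F=G$ on $R$.

By connectedness, $G$ takes values in $K$ on $R$. By construction, $F$ and $G$ agree when at most one block differs from $\mathbf z$. If blocks $k$ and $l$ both differ from $\mathbf z$, then (11) and the injectivity of $\psi_{kl}$ determine the value from points with fewer differing blocks. The claim follows by induction.

It remains to show that the images of the $w_k$ are disjoint. Suppose that $w_1(y_1)=w_2(y_2)$; the other pairs are treated identically. Consider the points
$$\big(z_1+s_1(y_1-z_1),\ z_2+s_2(y_2-z_2),\ z_3,\ z_4\big),\qquad(s_1,s_2)\in[0,1]^2.$$
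The parameters at which $w_1=w_2$ form a non-empty compact set that does not contain $(0,0)$. Choose an element of this set that minimizes $\max(s_1,s_2)$, and call the minimum $s^*>0$. By the claim, $F=G$ for all parameters in $[0,s^*)^2$. Since $w_1,a_3,a_4$ remain distinct, $G$ is continuous at the chosen element, and so $F=G\in\{0,1,\infty\}$ there. This is a contradiction.

Applying the claim to the whole domain now proves (X). ∎

### Proof of Theorem 10

*Necessity.* The removability graph is complete, so Theorem 9 applies with $Q=[d]$.

In case (X), there are no edges within blocks. All four blocks are therefore singletons, which gives family 3.

In case (M), Equation (10) holds for all pairs. Thus $Z$, and with it each $w_k$, is a sum of univariate functions. This gives family 2.

In case (P), write $i\sim j$ if $i=j$ or $\sigma_{ij}$ is not logarithmic. If $\sigma_{ij}$ is a power and $\sigma_{ik}$ is logarithmic, then $\sigma_{jk}$ is logarithmic by (ii) in Step 1. Hence $\sim$ is an equivalence relation, and we let $B_1,\dots,B_n$ be its classes. Each feature meets at most one power scale, so all edges within $B_k$ are removed by the same power $u^{\lambda_k}$. For singletons, set $\lambda_k=1$.

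By Lemma 1, $\log F=\sum_kh_k(\mathbf x_{B_k})$. The function $F^{\lambda_k}$ is the product of $e^{\lambda_kh_k}$ and a positive function of the other blocks. Therefore all mixed second derivatives of $e^{\lambda_kh_k}$ vanish, and
$$e^{\lambda_kh_k}=\sum_{i\in B_k}w_i(x_i).$$
This gives family 1 with $\alpha_k=1/\lambda_k$.

*Sufficiency.* For a product of sums, $\log u$ removes the pairs between blocks, and $u^{1/\alpha_k}$ removes the pairs within $B_k$.

For a weighted mean with denominator $Z$, the function
$$N^i:=Z\,(F-c_i)=\sum_k(c_k-c_i)\,w_k(x_k)\tag{13}$$
has no zeros and is independent of every $x_j$ with $c_j=c_i$. If $c_i\ne c_j$, then $\{i,j\}$ is absent from
$$\log\Big|\frac{F-c_i}{F-c_j}\Big|=\log|N^i|-\log|N^j|.$$
If $c_i=c_j$, then it is absent from $1/(F-c_i)=Z/N^i$.

For the cross-ratio, all six pairs are removable by (12).

*Disjointness.* In a product of sums, every triangle has two edges with the same scale. The other two families contain a rainbow triangle. In a weighted mean, the generators at feature $i$ lie in the two-dimensional space $\ell_{c_i}\cdot\operatorname{span}(1,u)$. In a cross-ratio, they span a space of dimension three. None of these properties depends on the output coordinate. ∎

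### Proof of Corollary 11

Suppose two adjacent edges have different scales. Use the link of the first edge as the output coordinate, so that the range is $\mathbb R$ and Equation (5) holds on all of $\mathbb R$.

If $\lambda=0$, then $\eta$ is a non-constant affine function and has a zero, which is impossible. If $\lambda\ne0$, then $|\eta|$ grows exponentially at one end of $\mathbb R$. Every link of the second scale is an antiderivative of a multiple of $1/\eta$, and so has a finite limit at that end. Being monotone, it is not onto $\mathbb R$, which contradicts the assumption.

All edges therefore share one scale, and Lemma 1 completes the proof. ∎

### Proof of Theorem 12

Let $Z$ be the denominator. The derivatives $f_i=w_i'(c_i-f)/Z$ have no zeros, so $J$ is an open interval. For non-empty $S$, let $L_S$ be the vector space of smooth functions $\psi$ on $J$ with $\partial_S(\psi\circ f)=0$.

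We first show that $\dim L_S\le|S|$. By the chain rule,
$$\partial_S(\psi\circ f)=\psi^{(|S|)}(f)\prod_{i\in S}f_i+\sum_{k=1}^{|S|-1}\psi^{(k)}(f)\,A_k,$$
where the smooth functions $A_k$ do not depend on $\psi$. Near any point of $J$, the implicit function theorem gives a smooth curve $\mathbf x(t)$ with $f(\mathbf x(t))=t$. Evaluating along this curve shows that every $\psi\in L_S$ locally solves a homogeneous linear differential equation of order $|S|$ with a non-vanishing leading coefficient.

The set on which $\psi,\psi',\dots,\psi^{(|S|-1)}$ all vanish is therefore open. It is also closed. Hence an element of $L_S$ is determined by these $|S|$ values at a single point, which proves the bound.

Next, let $\psi$ have the form (3), and write $\operatorname{supp}\lambda=\{i\in[d]\mid\lambda_i\ne0\}$. Using (13) and $\sum_{i=1}^d\lambda_i=0$, we obtain
$$\psi\circ f=\lambda_0+\sum_{i=1}^d\lambda_i\log|N^i|.$$
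Thus $\psi\in L_S$ whenever $\operatorname{supp}\lambda\subseteq S$. The functions $1,\log|t-c_1|,\dots,\log|t-c_d|$ are linearly independent on $J$, as the derivatives of the logarithms are rational functions with distinct poles. The functions of the form (3) with $\operatorname{supp}\lambda\subseteq S$ therefore form a space of dimension $|S|$, which must equal $L_S$.

If a link is not of the form (3), then it does not lie in $L_{[d]}$, and so $[d]$ is present. If it is of that form, then $S$ is present exactly when it omits an element of $\operatorname{supp}\lambda$. The maximal such sets are $[d]\setminus\{i\}$ with $i\in\operatorname{supp}\lambda$, as claimed.

These structures lie strictly below $\{[d]\}$ and are ordered by inclusion of the supports. A link is not constant, so its support has at least two elements. Every two-element support occurs, through the link $\log|(t-c_i)/(t-c_j)|$. Hence there are exactly $\binom d2$ minimal structures. ∎
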